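# Any Prescribed Local Convergence Rate with One Back Solve per Step for Solvable Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wright and Zhang obtained Q-order $I+2$ from one factorization and $I+1$ back solves per iteration, for monotone linear complementarity problems with a strictly complementary solution and a bounded solution set. We show that if the Newton matrix is formed at a predicted point, one factorization and one back solve per iteration eventually give any prescribed rate, including infinite Q-order. We assume only a sufficient matrix, a solvable problem, and exact arithmetic. If the starting point has equal components and dominates some solution, all but $O((1+\kappa)^2n^2\log(2(1+\kappa)n\chi))$ iterations have this cost and this rate. Here $\kappa$ and $\chi$ depend only on the matrix. We also prove a finite-horizon oracle lower bound: deterministic path-following methods that form the Newton matrix at their iterates cannot uniformly exceed order $I+2$ with $I+1$ solves.

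## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $z=(x,y)$ such that

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

We write $\mathcal S$ for its solution set. Throughout, $M$ is a $P_*(\kappa)$ matrix [7]. That is, with $K=1+4\kappa\ge1$, the products $\pi_j=u_j(Mu)_j$ satisfy

$$\sum_j\pi_j^-\le K\sum_j\pi_j^+\qquad\text{for all }u\in\mathbb R^n, \tag{2}$$

where $\pi^\pm=\max(\pm\pi,0)$. Monotone problems have $K=1$. The matrices that satisfy (2) for some $K$ are exactly the sufficient matrices [20].

Interior-point methods for (1) reduce the gap $\mu=x^Ty/n$ by solving systems with the Newton matrix

$$\begin{bmatrix}M&-I_n\\ Y&X\end{bmatrix},\qquad X=\operatorname{diag}(x),\quad Y=\operatorname{diag}(y). \tag{3}$$

Wright and Zhang [22, Theorem 5.2] proved that one factorization of (3) and $I+1$ solves per iteration give Q-order $I+2$. They assume monotonicity, strict complementarity, and boundedness of $\mathcal S$. Later high-order methods [16, 18] cover all solvable sufficient problems, but their order is $(I+2)/2$ when strict complementarity fails.

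A simple case shows where the number $I+2$ comes from. Suppose that $M$ is nonsingular and the solution has $x^*>0$, so that locally the problem is $Mx+q=0$. A solve with (3) amounts to a solve with $M+X^{-1}Y$. This matrix differs from $M$ by $O(\mu)$, so each solve gains one factor of $\mu$. If we replace $y$ by $t^2y$ *before* forming the matrix, the difference becomes $O(t^2\mu)$, and we are free to choose $t$. For a general problem, our method multiplies each component of $z$ by $1$, $t$, or $t^2$ and takes one Newton step from the resulting point.

The algorithm, given in Section 2, drives a parameter $\nu_k$ to zero. The residual is proportional to $\nu_k$, and so is the gap, up to a factor between $\frac12$ and $\frac32$. The user chooses any function $\varphi$ with $0<\varphi(\nu)\le\nu/4$. Our main result is that, if $\mathcal S\neq\emptyset$, all but a bounded number of iterations use one factorization and one solve and satisfy

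$$\nu_{k+1}=\varphi(\nu_k).$$

The bound does not depend on $\varphi$. For a sufficiently large starting point with equal components, it does not depend on $q$ either.

Section 3 proves global convergence. Section 4 analyzes the sizes of the components of the iterates, and Section 5 proves the main theorem. Section 6 shows, in an oracle model, that forming the matrix away from the iterate is necessary to exceed order $I+2$. Section 7 discusses earlier work.

Products, quotients, and powers of vectors are componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. A vector $h\in\mathbb R^{2n}$ has halves $h_x,h_y$. The two coordinates that correspond to $x_j$ and $y_j$ form *pair $j$*, and $i'$ denotes the partner of coordinate $i$. We put $A=[-M\ \ I_n]$, so that the equation in (1) is $Az=q$. Arithmetic, including square roots, is exact.

## 2 The Algorithm

Any starting point $z^0>0$ may be used. Dividing the variables by $z^0$ replaces $M$ by $(Y^0)^{-1}MX^0$, which again satisfies (2) for some $K$. **We therefore assume that $z^0=e$**, and all constants refer to the scaled problem. If the original starting point is $\xi e$, the scaling leaves $M$ unchanged.

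Let $r^0=Ae-q$ and $\delta(z,\nu)=\|xy/\nu-e\|$. The iterates lie in

$$\mathcal N=\{(z,\nu)\mid z>0,\ 0<\nu\le1,\ Az=q+\nu r^0,\ \delta(z,\nu)\le\tfrac12\}.$$

In this set, $\nu/2\le x_jy_j\le3\nu/2$. For $z>0$, let $H(z;b,f)$ denote the solution $h$ of

$$A(zh)=b,\qquad h_x+h_y=f. \tag{4}$$

The vector $zh$ is found by one solve with (3), with right-hand side $(-b,\,xyf)$.

**Lemma 2.1** *The system (4) has a unique solution. If the products $x_jy_j$ are within a factor $3$ of one another and $A(zh^\circ)=b$, then*

$$\|H(z;b,f)-h^\circ\|\le\sqrt{3K}\,\|f-h_x^\circ-h_y^\circ\|.$$

*Proof.* Suppose that $h$ solves (4) with $b=0$, and put $\pi_j=x_jy_jh_jh_{j'}$. Then $\pi_j\le x_jy_jf_j^2/4$, and (2) gives $\sum\pi_j\ge-(K-1)\sum\pi_j^+$. Hence

$$\sum_jx_jy_j(h_j^2+h_{j'}^2)=\sum_jx_jy_jf_j^2-2\sum_j\pi_j\le K\sum_jx_jy_jf_j^2 .$$

Taking $f=0$ proves nonsingularity. Applying the inequality to $H(z;b,f)-h^\circ$ proves the estimate. ∎

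A *pattern* is a vector $\sigma\in\{0,1,2\}^{2n}$ with $\sigma_i+\sigma_{i'}=2$ for all $i$. As in [22], two kinds of step are taken from a point $(z,\nu)\in\mathcal N$.

**Fast step.** Given a pattern $\sigma$ and $t\in(0,1]$, define $z^t_i=t^{\sigma_i}z_i$ and

$$u=H(z^t;\ q+t^2\nu r^0-Az^t,\ 0),\qquad z^+=z^t(e+u),\qquad \nu^+=t^2\nu .$$

This costs one product with $M$, one factorization, and one solve. The step is *acceptable* if $(z^+,\nu^+)\in\mathcal N$. Put $\Delta(t)=\|u\|$. We have $Az^+=q+\nu^+r^0$ and

$$x^+y^+=t^2xy(e-u_x^2),\qquad \delta(z^+,\nu^+)\le\delta(z,\nu)+\Delta(t)^2. \tag{5}$$

In particular, the step is acceptable whenever $\delta(z,\nu)+\Delta(t)^2\le\frac12$.

**Safe step.** Factor (3) at $z$ and compute

$$h=H(z;2\nu r^0,2e),\qquad g=H(z;\nu r^0,e-h_xh_y),\qquad w=H(z;0,\nu e/(xy)-e).$$

Set $\alpha=1/\max(2,64\|w_xw_y\|)$ and

$$z(s)=z(e-sh+s^2g+\alpha w),\qquad \nu(s)=(1-s)^2\nu .$$

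Move to $(z(s),\nu(s))$, where $s$ is the largest of $\frac14,\frac18,\dots$ for which

$$\delta(z(s),\nu(s))\le(1-\alpha)\delta(z,\nu)+\alpha/8. \tag{6}$$

Then reset the pattern: for $j=1,\dots,n$, let $\sigma_j$ be an element of $\{0,1,2\}$ nearest to $h_j$, and let $\sigma_{j'}=2-\sigma_j$.

The complete method is as follows.

> **Given** $\varphi$ with $0<\varphi(\nu)\le\nu/4$ for $\nu\in(0,1]$;
>
> $z\leftarrow e$, $\nu\leftarrow1$, $\sigma\leftarrow e$, $\ell\leftarrow0$;
>
> **for** $k=0,1,2,\dots$
>
> &emsp; $(z^k,\nu_k)\leftarrow(z,\nu)$, $\ t_\varphi\leftarrow\sqrt{\varphi(\nu)/\nu}$;
>
> &emsp; **if** the fast step with $t=t_\varphi$ is acceptable
>
> &emsp; **then** take it; &emsp; (*regular* iteration)
>
> &emsp; **else** $\ell\leftarrow\ell+1$; call **shorten**; take a safe step; &emsp; (*exceptional* iteration)
>
> **end for.**

The procedure **shorten** estimates how long a fast step can be. Write $D(t)=\max(1,\Delta(t))$. Let $\omega_\ell=2^{\langle\ell\rangle}$, where $\langle\ell\rangle$ is the largest power of $2$ that divides $\ell$.

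> **shorten**
>
> $t_c\leftarrow\max\{(z_l/z_i)^{1/(\sigma_i-\sigma_l)}\mid\sigma_l<\sigma_i,\ z_l\le z_i\}$;
>
> $t_0\leftarrow\max(t_\varphi,t_c)$;
>
> $t_1\leftarrow\min(1,\ t_0\sqrt{D(t_0)})$;
>
> $t_2\leftarrow\min(1,\ \omega_\ell t_1D(t_1))$;
>
> **if** the fast step with $t=t_2$ is acceptable **then** take it.

Here and below, an empty maximum is zero. The number $t_c$ is chosen so that

$$z_l\le z_i\ \text{ and }\ t_c\le t\le1\quad\Longrightarrow\quad z_l^t\le z_i^t. \tag{7}$$

The sequence $\omega_\ell$ cycles through safety factors of different sizes, so the algorithm needs no condition number as input. An exceptional iteration uses at most five factorizations and seven solves.

## 3 Global Convergence

Apart from (2), the following is the only assumption in Sections 3–5.

**Assumption 1** $\mathcal S\ne\emptyset$.

Fix any $z^*\in\mathcal S$ and put $\rho=\max(1,\|z^*\|_\infty)$. A nonzero vector of $\ker A$ is *elementary* if its support is minimal. The *circuit imbalance* $\chi\ge1$ is the largest ratio $|\zeta_i/\zeta_l|$ between nonzero entries of an elementary vector $\zeta$ (see [3]). It depends only on $M$. For integer $M$, Cramer's rule bounds it by the largest absolute subdeterminant of $A$. We define

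$$G=100K\rho^2n\chi .$$

Constants implied by $O(\cdot)$ are absolute unless we say otherwise.

**Lemma 3.1** *Let $(z,\nu)\in\mathcal N$ and $\hat z=(1-\nu)z^*+\nu e$.*

*(a) If $\tilde z\ge0$ and $A\tilde z=Az$, then $\sum_i\tilde z_i/z_i\le K(3n+2\tilde x^T\tilde y/\nu)$.*

*(b) We have $A\hat z=Az$, $\hat x_j\hat y_j\le\rho\nu$, and $\sum_i\hat z_i/z_i\le5K\rho n$. Each of $2\hat z_i$, $z_i^*$, $\nu$, and $|z_i-\hat z_i|$ is at most $Gz_i$.*

*(c) If $(z^\circ,\nu^\circ)\in\mathcal N$ and $\nu^\circ\le\nu$, then $z^\circ\le G^2z$.*

*Proof.* (a) The products $\pi_j=(\tilde x_j-x_j)(\tilde y_j-y_j)$ satisfy (2), and $\pi_j^+\le\tilde x_j\tilde y_j+x_jy_j$. Therefore

$$\tilde x^Ty+x^T\tilde y=\tilde x^T\tilde y+x^Ty-\sum_j\pi_j\le K(\tilde x^T\tilde y+x^Ty).$$

Now use $1/z_i\le2z_{i'}/\nu$ and $x^Ty\le3n\nu/2$.

(b) Clearly $A\hat z=q+\nu r^0$, and $\hat x_j\hat y_j=\nu(1-\nu)(x_j^*+y_j^*)+\nu^2\le\rho\nu$. Part (a) gives the bound on the sum. The other bounds follow because $\nu\le\hat z_i$ and $z_i^*\le\rho\hat z_i$.

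(c) Since $z_i^\circ\le\frac32\nu^\circ/z_{i'}^\circ$, part (b) at $(z^\circ,\nu^\circ)$ gives $\|z^\circ\|_1\le7.5K\rho n$. If $\nu>\frac12$, then $z_i\ge1/(10K\rho n)$ by (b), and the claim follows.

Otherwise put $\beta=(\nu-\nu^\circ)/(1-\nu^\circ)\le\nu$ and $\tilde z=(1-\beta)z^\circ+\beta e$. Then $A\tilde z=Az$ and

$$\tilde x^T\tilde y\le\tfrac32n\nu^\circ+\beta\|z^\circ\|_1+\beta^2n\le10K\rho n\nu .$$

By (a), $z^\circ\le2\tilde z\le46K^2\rho n\,z\le G^2z$. ∎

The next lemma shows that the safe step is long when the problem nearly fits some pattern $\tau$. We write $e^{[a]}$ for the indicator vector of $\{i\mid\tau_i=a\}$.

**Lemma 3.2** *Let $(z,\nu)\in\mathcal N$ and let $\tau$ be a pattern. Suppose that there are vectors $v^1,v^2$ with*

$$Av^1=0,\qquad Av^2=\nu r^0,\qquad \|v^a/z-e^{[a]}\|\le E_0\quad(a=1,2).$$

*Then the safe step is well defined, and*

$$\|h-\tau\|\le12\sqrt K E_0,\qquad 1/s=O(K(1+E_0)).$$

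*The new point lies in $\mathcal N$ and has $\delta\le\frac12-\frac1{256K}$.*

*Proof.* Write $a\star b=a_xb_y+a_yb_x$. Every pattern satisfies

$$\tau=e^{[1]}+2e^{[2]},\qquad e^{[2]}_x+e^{[2]}_y=e-\tau_x\tau_y,\qquad \tau\star e^{[2]}=e^{[2]}_xe^{[2]}_y=0. \tag{8}$$

Lemma 2.1 with $h^\circ=(v^1+2v^2)/z$ gives

$$\|h-\tau\|\le3(1+\sqrt{6K})E_0\le12\sqrt KE_0.$$

Put $E=12\sqrt K(1+E_0)$. Then $\|h_xh_y-\tau_x\tau_y\|=O(E^2)$. Lemma 2.1 with $h^\circ=v^2/z$ and (8) therefore give $\|g-e^{[2]}\|=O(\sqrt KE^2)$.

The vector $f=\nu e/(xy)-e$ has norm at most $2\delta(z,\nu)\le1$. Hence $\|w\|^2\le3K$ and $\alpha\ge1/(96K)$.

We have $Az(s)=q+\nu(s)r^0$. Multiplying out gives

$$\frac{x(s)y(s)}{\nu(s)}-e=\Big(1-\frac{\alpha}{(1-s)^2}\Big)\Big(\frac{xy}\nu-e\Big)+\frac{xy}{\nu}\,\frac{\alpha^2w_xw_y+R}{(1-s)^2},$$

where

$$R=-s^3\,h\star g+s^4g_xg_y-\alpha s\,h\star w+\alpha s^2\,g\star w .$$

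For $s\le\frac14$, the right-hand side has norm at most $(1-\alpha)\delta(z,\nu)+\frac83(\alpha/64+\|R\|)$. Thus (6) holds if $\|R\|\le\alpha/32$.

Put $\vartheta=s\sqrt KE$. For $\vartheta\le1$, the estimates above and (8) yield

$$\|R\|=O(\vartheta^3/K+\vartheta^4/K+\alpha\vartheta+\alpha\vartheta^2)=O(\alpha\vartheta).$$

So (6) holds whenever $\vartheta$ is below an absolute constant. This proves the bound on $1/s$.

By (6), the new value of $\delta$ is at most $\frac12-\frac38\alpha\le\frac12-\frac1{256K}$. In particular $x_j(s)y_j(s)>0$. Since $h_j+h_{j'}=2$, we have $h_jh_{j'}\le1$, and so

$$x_j(s)/x_j+y_j(s)/y_j=2-2s+s^2(1-h_jh_{j'})+\alpha f_j\ge1 .$$

Hence $z(s)>0$. ∎

**Theorem 3.3** *Under Assumption 1, the algorithm is well defined and its iterates lie in $\mathcal N$. For $\epsilon\in(0,\frac12]$, we have $\nu_k\le\epsilon$ after $O(K^2\rho^2n\log(1/\epsilon))$ iterations.*

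*Proof.* Apply Lemma 3.2 with $\tau=e$, $v^1=0$, and $v^2=\nu(e-z^*)$. Since $|v_i^2|\le\rho\hat z_i$, Lemma 3.1(b) allows $E_0=5K\rho^2n$. Every safe step therefore has $1/s=O(K^2\rho^2n)$. A regular iteration divides $\nu$ by at least $4$, and **shorten** never increases $\nu$. ∎

## 4 Technical Results

We now show that each component of a point in $\mathcal N$ is roughly equal to one of a short list of values determined by $z^*$ and $\nu$. The behavior of both steps depends on how well these values are separated.

Two positive numbers are *$p$-close* if their ratio lies in $[G^{-p},G^p]$. Let

$$\mathcal C=\{1\}\cup\{z_i^*\mid z_i^*>0\},\qquad |\mathcal C|\le n+1 .$$

The *reference values* at $\nu$ are the numbers

$$\lambda\ \ (\text{type }0),\qquad \sqrt\nu\ \ (\text{type }1),\qquad \nu/\lambda\ \ (\text{type }2),\qquad\lambda\in\mathcal C .$$

The map $\gamma\mapsto\nu/\gamma$ sends reference values of type $a$ to reference values of type $2-a$.

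We use the conformal decomposition theorem [17]: every $d\in\ker A$ is a sum of at most $2n$ elementary vectors $\zeta$ such that $\zeta_i\neq0$ implies $\zeta_id_i>0$. For $(z,\nu)\in\mathcal N$, fix such a decomposition of $d=z-\hat z$ and call its summands *terms*. By Lemma 3.1(b), any sum of distinct terms has $i$th entry at most $|d_i|\le Gz_i$ in absolute value.

**Lemma 4.1** *If $(z,\nu)\in\mathcal N$, every $z_i$ is $4$-close to a reference value.*

*Proof.* Suppose that $z_i$ is not. Each $\hat z_l$ is $1$-close to the reference value $\max(z_l^*,\nu)$. Thus $\hat z_i$ is not $3$-close to $z_i$, and $\hat z_i\le Gz_i$ forces $\hat z_i<z_i/2$. Some term $\zeta$ therefore has $z_i/(4n)\le\zeta_i\le z_i$.

Every nonzero $|\zeta_l|$ is $1$-close to $z_i$. It is therefore $2$-close to neither $\hat z_l$ nor $\nu/\hat z_{l'}$. We obtain three estimates.

- If $\zeta_l<0$, then $|\zeta_l|\le|d_l|\le\hat z_l$. Hence $G^2|\zeta_l|\le\hat z_l$.
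- For every $l$, we have $|\zeta_l|\hat z_{l'}\le\frac12G^2z_lz_{l'}\le G^2\nu$. Hence $G^2|\zeta_l|\hat z_{l'}\le\nu$.
- If $\zeta_l\zeta_{l'}\neq0$, then $G^{-2}z_i^2\le|\zeta_l\zeta_{l'}|\le\frac32G^2\nu$. Since $z_i$ is not $4$-close to $\sqrt\nu$, it follows that $z_i<G^{-4}\sqrt\nu$. Hence $G^4|\zeta_l\zeta_{l'}|\le G^6z_i^2\le\nu$.

So $\tilde z=\hat z+G^2\zeta$ is nonnegative and has $\tilde x_j\tilde y_j\le4\rho\nu$ for all $j$. Lemma 3.1(a) gives $\tilde z_i/z_i\le11K\rho n$. This contradicts $\tilde z_i/z_i\ge G^2/(4n)$. ∎

Pair $j$ is *$p$-contested* if $x_j$ or $y_j$ is $p$-close to reference values of two different types. A pair that is not $11$-contested is *quiet*, and so are its two coordinates.

For a quiet coordinate $i$, let $\gamma_i$ be a reference value that is $4$-close to $z_i$. Its type $\tau_i$ is uniquely determined, and we call it the type of $i$. Since $z_{i'}$ is $5$-close to $\nu/\gamma_i$, we have $\tau_i+\tau_{i'}=2$. Setting $\tau_i=1$ on the other coordinates makes $\tau$ a pattern.

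**Lemma 4.2** *Suppose that exactly $m$ pairs are $19$-contested at $(z,\nu)\in\mathcal N$. Then the safe step has $1/s=O(K^2\rho^2(1+m))$. If all pairs are quiet, the safe step sets $\sigma=\tau$.*

*Proof.* Let $Q$ be the set of coordinates that are not quiet, so that $|Q|\le2m$. For $i\in Q$, the number $z_i$ is $12$-close to reference values of two types.

Call a term $\zeta$ *visible at $i$* if $|\zeta_i|>G^{-3}z_i$. In that case $|\zeta_i|$ is $3$-close to $z_i$. If one term is visible at both $i$ and $l$, then $z_i$ and $z_l$ are $7$-close. The terms that are not visible at $i$ contribute at most $\varepsilon z_i$ to $|d_i|$, where $\varepsilon=2nG^{-3}$.

The first stage of the proof is the following local version of Lemma 3.1(b):

$$\sum_{i\in Q}\hat z_i/z_i\le12K\rho m. \tag{9}$$

We may assume that $Q\ne\emptyset$, so $m\ge1$. Let $\tilde d$ be the sum of the terms that are visible somewhere in $Q$, and put $\pi_j=\tilde d_j\tilde d_{j'}$. By conformality,

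$$\pi_j^+\le(d_jd_{j'})^+\le x_jy_j+\hat x_j\hat y_j\le\tfrac52\rho\nu .$$

If pair $j$ is not $19$-contested, none of these terms is visible at $j$ or $j'$, so $|\pi_j|\le\frac32\varepsilon^2\nu$. Hence $\sum\pi_j^+\le3\rho\nu m$, and (2) gives $\sum\pi_j^-\le3K\rho\nu m$.

For a pair in $Q$, we have $|\pi_j-d_jd_{j'}|\le2\varepsilon Gx_jy_j\le\nu/2$. Therefore

$$\frac\nu2\Big(\frac{\hat x_j}{x_j}+\frac{\hat y_j}{y_j}\Big)\le\hat x_jy_j+x_j\hat y_j=x_jy_j+\hat x_j\hat y_j-d_jd_{j'}\le3\rho\nu+\pi_j^- .$$

Summing over these pairs proves (9).

In the second stage we construct the vectors for Lemma 3.2. Give each term the type of a quiet coordinate at which it is visible, or type $0$ if there is none. This is consistent: if a term is visible at quiet coordinates $i$ and $l$, then $z_i$ is $11$-close to $\gamma_l$, so $\tau_i=\tau_l$. Let $d^a$ be the sum of the terms of type $a$, and put

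$$v^0=z^*+d^0,\qquad v^1=d^1,\qquad v^2=\nu(e-z^*)+d^2 .$$

Then $v^0+v^1+v^2=z$, $Av^1=0$, and $Av^2=\nu r^0$.

Let $i$ be quiet. If $\tau_i\ne0$, then $z_i^*\le Gz_i$ implies $z_i^*\le G^{-11}z_i$, because $z_i^*$ is zero or a reference value of type $0$. In the same way, $\nu\le G^{-11}z_i$ if $\tau_i\neq2$. Hence

$$\sum_{a\ne\tau_i}|v_i^a|\le(\varepsilon+2\rho G^{-11})z_i\le G^{-2}z_i ,$$

and so $|v_i^a/z_i-e_i^{[a]}|\le G^{-2}$ for every $a$.

For $i\in Q$ and $a=1,2$, we have $|v_i^a|\le|d_i|+\rho\nu\le z_i+2\rho\hat z_i$. By (9), Lemma 3.2 applies with

$$E_0=\sqrt{2n}\,G^{-2}+28K\rho^2m .$$

If $Q=\emptyset$, the second summand can be omitted, and then $\|h-\tau\|<\frac12$. ∎

Call $\nu\in(0,1]$ *critical* if it is $60$-close to a product $\lambda\tilde\lambda$ with $\lambda,\tilde\lambda\in\mathcal C$. Otherwise call it *free*. Each free $\nu$ lies in a *free interval* $(G^{60}\underline\nu,\ G^{-60}\overline\nu)$, where $\underline\nu<\overline\nu$ are consecutive elements of the set consisting of $0$ and these products. There are at most $|\mathcal C|^2$ free intervals. For free $\nu$, we put

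$$t_-=\sqrt{\underline\nu/\nu}<G^{-30},\qquad t_+=\sqrt{\nu/\overline\nu}<G^{-30}.$$

Let $\gamma,\tilde\gamma$ be reference values of types $a\ne\tilde a$. Checking the three combinations of types shows that $\tilde\gamma/\gamma=(\lambda\tilde\lambda/\nu)^{(a-\tilde a)/2}$ for some $\lambda,\tilde\lambda\in\mathcal C$. If $\nu$ is free, then $\gamma$ and $\tilde\gamma$ are not $30$-close, so all pairs are quiet. Moreover,

$$\tilde\gamma\le G^{30}\gamma\quad\Longrightarrow\quad \frac{\tilde\gamma}\gamma\le\begin{cases}t_-^{\,a-\tilde a}&\text{if }\tilde a<a,\\ t_+^{\,\tilde a-a}&\text{if }\tilde a>a.\end{cases} \tag{10}$$

Indeed, the hypothesis forces $\tilde\gamma<\gamma$. This means that $\lambda\tilde\lambda\le\underline\nu$ in the first case and $\lambda\tilde\lambda\ge\overline\nu$ in the second.

**Lemma 4.3** *Consider a safe step, or an acceptable fast step with $\sigma=\tau$. If $\nu$ is free both before and after the step, then the types do not change.*

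*Proof.* For a fast step, (5) gives $1-u_i^2\ge\frac13$. So $z_i^+$ is $5$-close to $t^{\tau_i}\gamma_i$, which is a reference value of type $\tau_i$ at $t^2\nu$.

A safe step multiplies $\nu$ by a factor in $[\frac9{16},1]$. Lemma 3.1(c), applied to coordinates $i$ and $i'$, shows that the new $z_i$ is $3$-close to the old one. It is therefore $8$-close to a new reference value of type $\tau_i$.

In both cases the new point has only quiet pairs, and the claim follows. ∎

*For the rest of this section, $(z,\nu)\in\mathcal N$, $\nu$ is free, and $\sigma=\tau$.*

We choose a basis $B$ of $A$, which is used only in the analysis. Scan the columns in order of decreasing $z_i$, and keep each column that is independent of those already kept. Let $F$ be the complement of $B$. For $v\in\mathbb R^{2n}$, let $Lv$ be the vector of $\ker A$ that agrees with $v$ on $F$. Write $(Lv)_i=\sum_{l\in F}T_{il}v_l$ for $i\in B$.

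The map $L$ takes each unit vector indexed by $F$ to an elementary vector, and each rejected column depends only on columns kept earlier. Hence

$$|T_{il}|\le\chi,\qquad T_{il}\ne0\ \Longrightarrow\ z_l\le z_i. \tag{11}$$

Define

$$z^{[0]}=z^*+L(e^{[0]}z-z^*),\qquad z^{[1]}=L(e^{[1]}z),\qquad z^{[2]}=\nu(e-z^*)+L\big(e^{[2]}z-\nu(e-z^*)\big).$$

These vectors sum to $z$, and $A$ maps them to $q$, $0$, and $\nu r^0$, respectively. On $F$, the vector $z^{[a]}$ agrees with $e^{[a]}z$. Put

$$t_*=\max\{(|z_i^{[a]}|/z_i)^{1/(\tau_i-a)}\mid a<\tau_i\}.$$

**Lemma 4.4** *We have $|z_i^{[a]}|\le G^{10}t_-^{\tau_i-a}z_i$ for $a<\tau_i$, and $|z_i^{[a]}|\le G^{10}t_+z_i$ for $a>\tau_i$. Also, $t_*\le G^{10}t_-$ and $t_c\le G^8t_-$.*

*Proof.* Let $a\ne\tau_i$. If $i\in F$, then $z_i^{[a]}=0$. If $i\in B$, then $z_i^{[a]}$ is a sum of at most $2n+1$ numbers of the following forms:

- $T_{il}z_l$ with $\tau_l=a$;
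- $z_i^*$ or $-T_{il}z_l^*$, when $a=0$;
- $\nu(1-z_i^*)$ or $-T_{il}\nu(1-z_l^*)$, when $a=2$.

By (11) and Lemmas 3.1(b) and 4.1, each nonzero summand has absolute value at most $G^5\tilde\gamma$ for some reference value $\tilde\gamma$ of type $a$ with $\tilde\gamma\le G^4z_i\le G^8\gamma_i$. Now (10), $\gamma_i\le G^4z_i$, and $2n+1\le G$ give the bounds on $z_i^{[a]}$. The bound on $t_*$ follows.

If $\tau_l<\tau_i$ and $z_l\le z_i$, then $\gamma_l\le G^8\gamma_i$. By (10), $z_l/z_i\le G^8t_-^{\tau_i-\tau_l}$. This proves the bound on $t_c$. ∎

We can now estimate the Newton correction in a fast step from both sides. Define

$$\theta_1=\max_{\tau_i=1}\frac{|z_i^{[0]}|}{z_i},\qquad \theta_2=\max_{\tau_i=2}\Big(\frac{|z_i^{[0]}|}{z_i}\Big)^{1/2},\qquad \psi(t)=\max\Big(1,\frac{\theta_1}t,\frac{\theta_2^2}{t^2}\Big).$$

**Theorem 4.5** *Let $0<t\le1$.*

*(a) If $t\ge t_*$, then $\Delta(t)\le2G(t_*/t+G^{10}t_+)$. In particular, $\Delta(t)\le1/G$ if $t\ge G^3t_*$.*

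*(b) If $t\ge t_c$, then $D(t)$ is $2$-close to $\psi(t)$.*

*Proof.* Define $\eta$ by $z^t(e+\eta)=z^{[0]}+tz^{[1]}+t^2z^{[2]}$. Then $A(z^t\eta)=q+t^2\nu r^0-Az^t$, and

$$\eta_i=\sum_{a\ne\tau_i}\frac{z_i^{[a]}}{z_i}\,(t^{a-\tau_i}-1). \tag{12}$$

The complementary products of $z^t$ are $t^2x_jy_j$. So Lemma 2.1 applies at $z^t$, however small $t$ is. With $h^\circ=\eta$, it gives

$$\Delta(t)\le(1+\sqrt{6K})\|\eta\|\le G\|\eta\|_\infty. \tag{13}$$

If $t\ge t_*$, a summand of (12) has absolute value at most $t_*/t$ when $a<\tau_i$, and at most $G^{10}t_+$ when $a>\tau_i$. This proves (a).

Now let $t\ge t_c$. We have $z^t(u-\eta)\in\ker A$ and $\eta_F=0$. Hence, for $i\in B$,

$$u_i-\eta_i=\sum_{l\in F}T_{il}\,(z_l^t/z_i^t)\,u_l .$$

By (7) and (11), $\|\eta\|_\infty\le(1+n\chi)\Delta(t)$. Together with (13), this shows that $D(t)$ is $1$-close to $\max(1,\|\eta\|_\infty)$.

By Lemma 4.4, $|z_i^{[a]}|\le z_i$ for $a\ne\tau_i$. By (11) and the definition of $t_c$,

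$$|z_i^{[1]}|\le n\chi t_cz_i\qquad\text{if }\tau_i=2. \tag{14}$$

It follows from (12) that $|\eta_i|\le2$ if $\tau_i=0$. If $\tau_i>0$, then $\eta_i$ differs from $z_i^{[0]}/(t^{\tau_i}z_i)$ by at most $2n\chi$. Thus $\max(1,\|\eta\|_\infty)$ is within a factor $1+2n\chi\le G$ of $\psi(t)$, which proves (b). ∎

The last result of this section shows that **shorten**, with a suitable safety factor, proposes a step that crosses the rest of the free interval.

**Lemma 4.6** *If $t_\varphi<G^3t_*$ and $G^6\le\omega_\ell\le G^{12}$, then $G^3t_*\le t_2\le G^{28}t_-$.*

*Proof.* Put $\theta=\max(t_0,\theta_1,\theta_2)$. Lemma 4.4 gives $\theta\le G^{13}t_-$, and (14) gives $t_*\le G\theta$.

By Theorem 4.5(b), $t_0\sqrt{D(t_0)}$ is $1$-close to $\max(t_0,\sqrt{\theta_1t_0},\theta_2)$. Since $G\theta<1$, we obtain

$$\max(t_0,\theta_2/G)\le t_1\le G\theta .$$

Therefore $t_1\psi(t_1)=\max(t_1,\theta_1,\theta_2^2/t_1)$ lies in $[\theta,G\theta]$. A second application of Theorem 4.5(b) gives

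$$G^3t_*\le G^4\theta\le\omega_\ell t_1D(t_1)\le G^{15}\theta\le G^{28}t_-<1 .$$

The middle expression is therefore $t_2$. ∎

## 5 Local Convergence

Each exceptional iteration contains exactly one safe step. We call the point from which that step is taken a *base point*. We count the base points with critical $\nu$ first, and then those with free $\nu$.

**Lemma 5.1** *There are $O(K^2\rho^2n|\mathcal C|\log G)$ base points with critical $\nu$.*

*Proof.* Divide $(0,1]$ into *blocks* $(G^{-b-1},G^{-b}]$, $b=0,1,\dots$. Let $m_b$ be the number of pairs that are $19$-contested at some base point in block $b$. By Lemma 4.2, this block contains $O(K^2\rho^2(1+m_b)\log G)$ base points. Only $O(|\mathcal C|^2)$ blocks contain critical values. It therefore suffices to show that each pair is counted in $O(|\mathcal C|)$ of the numbers $m_b$.

We claim that both components of a $19$-contested pair are $58$-close to elements of $\mathcal C$. Let $z_i$ be $19$-close to reference values of two types, and recall that $z_{i'}$ is $1$-close to $\nu/z_i$.

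- If the two values are $\lambda$ and $\nu/\tilde\lambda$, then $z_{i'}$ is $20$-close to $\tilde\lambda$.
- Otherwise, the values are $\sqrt\nu$ and either $\lambda$ or $\nu/\lambda$. Then $\lambda$ is $38$-close to $\sqrt\nu$, and both components are $20$-close to $\sqrt\nu$.

This proves the claim.

Fix a pair $j$. From each block in which it is counted, select one base point at which it is $19$-contested. Keep every $240$th selected point. Between consecutive kept points, $\nu$ falls by a factor greater than $G^{239}$, so $x_jy_j$ falls by a factor greater than $G^{238}$. One component $z_i$ of the pair therefore falls by a factor greater than $G^{119}$.

Label the earlier of the two points with $(i,\lambda)$, where $\lambda\in\mathcal C$ is $58$-close to $z_i$ at that point. By Lemma 3.1(c), at all later kept points we have

$$z_i<G^{58-119+2}\lambda=G^{-59}\lambda .$$

So no label is used twice, and at most $2|\mathcal C|+1$ points are kept. ∎

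**Lemma 5.2** *Each free interval contains $O(\log G)$ base points.*

*Proof.* Suppose that the base points of exceptional iterations $\ell-1$ and $\ell$ lie in the same free interval. Then so do all points generated between them. The first of the two safe steps sets $\sigma=\tau$ by Lemma 4.2, and this equality persists by Lemma 4.3. After that safe step, $\delta\le\frac12-\frac1{256K}$.

By Lemma 4.4 and Theorem 4.5(a), each intervening regular iteration $k$ has

$$\Delta\le2G^{11}\Big(\sqrt{\underline\nu/\nu_{k+1}}+\sqrt{\nu_k/\overline\nu}\Big).$$

Both square roots are below $G^{-30}$. From one regular iteration to the next, the first at least doubles and the second at least halves. These values of $\Delta$ therefore sum to at most $8G^{-19}$. By (5), exceptional iteration $\ell$ starts with $\delta\le\frac12-G^{-2}$. At that point, Theorem 4.5(a) shows that every fast step with $t\ge G^3t_*$ is acceptable.

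The step with $t_\varphi$ was rejected, so $t_\varphi<G^3t_*$. Suppose that $G^6\le\omega_\ell\le G^{12}$. By Lemma 4.6, **shorten** then takes its step and reaches a parameter value of at most $G^{56}\underline\nu$. This is outside the free interval, contrary to our assumption on base point $\ell$. Hence $\omega_\ell\notin[G^6,G^{12}]$.

Let $P$ be the power of $2$ in $[6\log_2G,\ 12\log_2G)$. Among any $2P$ consecutive positive integers, one has $\langle\ell\rangle=P$, and thus $\omega_\ell\in[G^6,G^{12}]$. The base points in a free interval are consecutive, so there are at most $2P$ of them. ∎

We can now state the main result.

**Theorem 5.3** *Let $M$ satisfy (2), let $\mathcal S\ne\emptyset$, and let $\varphi$ be any function with $0<\varphi(\nu)\le\nu/4$ on $(0,1]$. With the exception of*

$$O(K^2\rho^2n^2\log G) \tag{15}$$

*iterations, every iteration uses one factorization and one solve and satisfies $\nu_{k+1}=\varphi(\nu_k)$. In the original variables, for all $k$,*

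$$y^k-Mx^k-q=\nu_k(y^0-Mx^0-q),\qquad \tfrac12\nu_k\mu_0\le\mu_k\le\tfrac32\nu_k\mu_0. \tag{16}$$

*If the original starting point is $\xi e$, with $\xi\ge\|z^*\|_\infty$ for some solution $z^*$, then (15) is*

$$O\big((1+\kappa)^2n^2\log(2(1+\kappa)n\chi)\big),$$

*independently of $q$, $\xi$, and $\varphi$.*

*Proof.* There are at most $|\mathcal C|^2$ free intervals, and $|\mathcal C|\le n+1$. So Lemmas 5.1 and 5.2 bound the number of exceptional iterations by (15). The relations (16) follow from the definition of $\mathcal N$ when the scaling is undone. For the starting point $\xi e$, the scaling leaves $M$ unchanged and gives $\rho=1$. ∎

Three choices of $\varphi$ illustrate the theorem.

- For any $p>1$, the choice $\varphi(\nu)=\nu^p/4$ makes $\mu_{k+1}/\mu_k^p$ bounded. Every order obtained in [22] is thus reached at the asymptotic cost of the case $I=0$.
- The choice $\varphi(\nu)=\frac\nu4\exp(-1/\nu)$ gives $\log\mu_{k+1}/\log\mu_k\to\infty$, which is infinite Q-order.
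- The choice $\varphi(\nu)=\min(\nu/4,\epsilon)$ gives $\nu\le\epsilon$ after the first regular iteration. The total number of Newton systems needed is then of order (15), whatever the tolerance $\epsilon>0$.

The iterates converge as well, even when $\mathcal S$ is unbounded.

**Theorem 5.4** *Under the assumptions of Theorem 5.3, $z^k$ converges to a solution $z^\infty$ whose support contains the support of every solution. There is a constant $C$, independent of $k$, such that $\|z^k-z^\infty\|\le C\sqrt{\nu_k}$.*

*Proof.* Implied constants in this proof may depend on the problem and the run. For large $k$, all iterations are regular, $\sigma$ is fixed, and $\nu_k$ lies in the free interval with $\underline\nu=0$.

By (5), each ratio $x_j^ky_j^k/\nu_k$ is eventually nonincreasing. It stays at least $\frac12$, so the corrections $u$ tend to zero. Hence

$$\log z_i^k=\tfrac12\sigma_i\log\nu_k+o(k).$$

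Lemma 4.1 gives $\log z_i^k=\frac12\tau_i\log\nu_k+O(1)$, where $\tau_i$ is the type at iteration $k$. Since $\nu_k=O(4^{-k})$, we must have $\sigma=\tau$ for large $k$.

As $t_-=0$, Lemma 4.4 gives $t_*=0$, and Theorem 4.5(a) gives $\|u\|=O(\sqrt{\nu_k})$. The components of type $0$ are thus multiplied by $1+O(\sqrt{\nu_k})$ at iteration $k$, so they converge with error $O(\sqrt{\nu_k})$. The other components are themselves $O(\sqrt{\nu_k})$. The limit solves (1) by (16).

Finally, let $\tilde z$ be any solution. Lemma 3.1(b), with $\tilde z$ in place of $z^*$, bounds $\tilde z$ by a fixed multiple of $z^k$. Letting $k\to\infty$ proves the statement about supports. ∎

## 6 The Limits of Reusing a Factorization

We now show that the order $I+2$ is a barrier for path-following methods that form (3) at their iterates. For $0<\mu_0\le1/(64n)$, let $\mathcal F$ be the family of problems with

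$$\|M-I_n\|\le\tfrac12,\qquad q=\mu_0e-Me,$$

started from the feasible point $(x^0,y^0)=(e,\mu_0e)$. We do not rescale in this section. Each problem is strongly monotone. Its unique solution has $y^*=0$ and $x^*=e-\mu_0M^{-1}e$, so $\|x^*-e\|\le1/32$. All the assumptions of [22] therefore hold.

Fix $\gamma\in(0,1)$ and integers $I,J\ge0$. We call a deterministic method *conventional* if it has the following two properties on $\mathcal F$.

1. Its iterates are nonnegative and feasible, with $x_j^ky_j^k\ge\gamma\mu_k$ and $\mu_{k+1}\le\mu_k$.
2. It is given $q$ and $z^0$. In iteration $k$, it accesses $M$ only through at most $J$ products $Mv$ and at most $I+1$ solves with (3), formed at $z^k$ or at earlier iterates.

Right-hand sides may be chosen adaptively. Memory and all other computations are unrestricted. Feasibility is automatic for any method whose residuals are multiples of the initial residual.

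**Theorem 6.1** *Let $N\ge1$ and $S=N(I+J+2)$, and let $n\ge2S+18$ be even. There is a constant $c>0$, depending only on $n,N,I,J,\gamma$, with the following property. For every $\mu_0\in(0,1/(64n)]$ and every conventional method, some problem in $\mathcal F$ has*

$$\mu_k\ge(c\mu_0)^{(I+2)^k},\qquad k=0,\dots,N .$$

*Proof.* Every iterate satisfies

$$\tfrac12\|x-x^*\|^2\le(x-x^*)^Ty\le n\mu_0,$$

so $\frac12\le x_j\le2$. Consequently

$$\gamma\mu/4\le y_j/x_j\le1,\qquad \|y\|\le2n\mu. \tag{17}$$

A solve with (3) is equivalent to a query for the solution of $(M+W)u=b$, where $W=X^{-1}Y$.

We construct $M$ while the method runs. We maintain a matrix $M$ and a subspace $U$ that contains $e$, all vectors multiplied so far, and all solutions $u$ returned so far. Changing $M$ without changing its restriction to $U$ affects neither $q$ nor any earlier answer. Put $d=\operatorname{dist}(q,MU)$ and $\varepsilon=1/(12S)$.

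Initially, $M=\operatorname{diag}(\frac54,\frac34,\dots,\frac54,\frac34)$ and $U=\operatorname{span}\{e\}$. Then $d=\mu_0\sqrt{n/17}\ge\mu_0$. There will be at most $S$ queries. Each adds at most one dimension to $U$ and changes $M$ by at most $3\varepsilon$ in norm, so the problem stays in $\mathcal F$.

Suppose that a query enlarges $MU$ by a vector $a$. Computing in two ways the area spanned by $a$ and $q$ modulo $MU$ shows that the new distance satisfies

$$d^+\ge d\,\operatorname{dist}(a,\ MU+\operatorname{span}\{q\})/\|a\|. \tag{18}$$

*A product $Mv$.* If $v\in U$, nothing changes. Otherwise, let $w$ be the unit vector along the component of $v$ orthogonal to $U$. Choose a unit vector $p$ orthogonal to $MU$, $q$, and $Mw$. Set $M^+=M+\varepsilon pw^T$, add $w$ to $U$, and return $M^+v$. For $a=M^+w$, we have $p^Ta=\varepsilon$ and $\|a\|\le2$. So $d^+\ge\varepsilon d/2$.

*A solve $(M+W)u=b$ in iteration $k$.* If the solution $u$ for the current $M$ lies in $U$, return it. Otherwise write $u=u^0+\beta w$, where $u^0\in U$, $\beta\neq0$, and $w$ is a unit vector orthogonal to $U$. Let

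$$V=MU+WU+\operatorname{span}\{q,b\}.$$

Since $\dim V\le2S+2$, there is a unit vector $p$ orthogonal to $w$ and to $W^{-1}V$. Set

$$M^+=M-\varepsilon(M+W)pw^T,\qquad w^+=w+\varepsilon p,\qquad u^+=u^0+\beta w^+ .$$

Then $(M^++W)u^+=b$. Return $u^+$ and add $w^+$ to $U$. The vector $a=M^+w^+$ satisfies $\|a\|\le2$ and $a+Ww^+\in V$. By (17) and the monotonicity of the gaps,

$$\operatorname{dist}(a,V)=\operatorname{dist}(Ww^+,V)\ge\frac{\gamma\mu_k}4\operatorname{dist}(w^+,W^{-1}V)\ge\frac{\varepsilon\gamma\mu_k}4 .$$

So (18) gives $d^+\ge\varepsilon\gamma\mu_kd/8$.

When the method outputs $z^{k+1}$, we process $x^{k+1}$ as one more product. The method has the same output on the updated problem, so $y^{k+1}=Mx^{k+1}+q$ with $x^{k+1}\in U$.

Let $d_k$ be the value of $d$ once $x^k$ has been processed. Then $d_k\le\|y^k\|\le2n\mu_k$, and

$$d_{k+1}\ge(\varepsilon/2)^{J+1}(\varepsilon\gamma\mu_k/8)^{I+1}d_k\ge c_1d_k^{I+2},$$

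where $c_1\in(0,1)$ depends only on $n,N,I,J,\gamma$. It follows that $c_1d_{k+1}\ge(c_1d_k)^{I+2}$. The theorem holds for the final matrix $M$, with $c=c_1/(2n)$. ∎

Letting $\mu_0\to0$ shows that no conventional method satisfies $\mu_{k+1}\le C\mu_k^p$ uniformly on these families for any $p>I+2$. The theorem concerns a finite horizon. Some relation between $N$ and $n$ is unavoidable, because $n$ queries reveal $M$.

The fast step of Section 2 escapes this bound on the same problems. Take $\sigma_x=0$ and $\sigma_y=2e$ at $(e,\mu_0e)$. The correction is

$$u_x=(t^2-1)\mu_0(M+t^2\mu_0I_n)^{-1}e,\qquad \|u_x\|\le1/32 .$$

For every $t\in(0,1]$, a single solve thus gives a positive feasible point with products $t^2\mu_0(1-u_j^2)$.

The independence of $q$ in Theorem 5.3 also fails for the algorithm of [22]. Take $n=1$, $M=1$, $0<q<\frac13$, and $z^0=(1,1)$. All points generated by that algorithm satisfy $y=x+(1-\nu)q$. With centering parameter $\tilde\sigma\in[0,1)$, its search direction for $x$ is

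$$-\frac{(1-\tilde\sigma)xy+x^k\nu q}{x^k+y^k}.$$

This is negative, so $x\le x^k\le y^k$, and the direction is at least $-x/2-q$. Each step therefore at most halves $x+2q$. Reaching $\mu\le q^2$ requires $x\le q$, which takes at least $\log_2(1/(3q))/(I+1)$ iterations. By Theorem 5.3, our method with $\varphi(\nu)=\min(\nu/4,\epsilon)$ reaches any tolerance $\epsilon$ on this family in $O(1)$ iterations.

## 7 Final Comments

Theorem 5.3 strengthens the main theorem of Wright and Zhang [22] in three ways. The rate no longer depends on the number of solves. Strict complementarity and boundedness are dropped, and monotonicity is relaxed to sufficiency. For a large starting point with equal components, the number of slow iterations is bounded in terms of $M$ alone.

The closest results on convergence order are those of Stoer, Wechs, and Mizuno [18] and Potra and Stoer [16]. With one factorization and $m$ solves, the methods of [16] have order $m+1$ under strict complementarity and $(m+1)/2$ in general. They also have an iteration bound linear in $n$ for large infeasible starting points, so the dependence on $n$ in Theorem 3.3 is not new. Ma, Végh, and Vladu [9] obtain a better dependence on $\kappa$ for gap reduction; we have not tried to optimize that dependence.

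Exact finite termination is also known. It can be achieved by projecting onto an estimated optimal face [23], and [18] includes finitely terminating variants. We do not claim finite termination. Our method uses only nonsingular systems of the form (3), with a fixed sparsity pattern and no rank decisions, and its bound is uniform in $q$ for the starting points above.

Bounds that depend only on the matrix were introduced into interior-point methods by Vavasis and Ye [21], for linear programming. Dadush, Huiberts, Natura, and Végh [3] solve linear programs exactly in $O(n^{2.5}\log n\,\log(\bar\chi^*+n))$ iterations with layered least squares steps. For ordinary Newton steps, Monteiro and Tsuchiya [13] obtain $O(n^{3.5}\log(\bar\chi^*+n)+n^2\log\log(\mu_0/\epsilon))$. Their condition number $\bar\chi^*$ is scale invariant, whereas $\chi$ is not. Cui, Li, and Miao [2] give a Tardos-type result for separable convex quadratic programs. We know of no published bound of this kind for general sufficient LCPs.

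Several of our ingredients come from earlier work.

- The division into safe and fast steps follows [22].
- Monteiro and Wright [14] identified the obstacle that degeneracy poses to superlinear convergence. Mizuno [10] overcame it by estimating the three-way partition of the indices.
- Our rounding of $h$ is a Tapia indicator [5]. The second-order expansion in $\sqrt\nu$ follows [18, 19].
- Evaluating a Jacobian at a predicted point is an old device for nonlinear equations [6]. The reweighting in the fast step is related to the trust-region step of [8].
- Section 4 draws on the crossover events of [21], the polarized path segments of [1], the circuit analysis of central paths in [4], and the maximum-weight bases of [12].
- The neighborhood $\mathcal N$ is an infeasible version of the one in [11], and Section 6 uses the resisting-oracle technique of [15].

All our results concern exact arithmetic. Very small values of $t$ make (3) badly scaled, and the absolute constants in (15) are large. We have not tested the method numerically.

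## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, arXiv:2206.08810.

[2] B. Cui, H. Li, and X. Miao, *Extending Tardos's theorem to separable convex quadratic programming*, arXiv:2610.07465, 2026.

[3] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, arXiv:1912.06252.

[4] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, *A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column*, in Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

[5] A. S. El-Bakry, R. A. Tapia, and Y. Zhang, *A study of indicators for identifying zero variables in interior-point methods*, SIAM Review, 36 (1994), pp. 45–72.

[6] R. F. King, *Tangent methods for nonlinear equations*, Numerische Mathematik, 18 (1972), pp. 298–304.

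[7] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, Berlin, 1991.

[8] G. Lan, R. D. C. Monteiro, and T. Tsuchiya, *A polynomial predictor-corrector trust-region algorithm for linear programming*, SIAM Journal on Optimization, 19 (2009), pp. 1918–1946.

[9] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[10] S. Mizuno, *A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition*, Mathematics of Operations Research, 21 (1996), pp. 382–400.

[11] S. Mizuno, M. J. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research, 18 (1993), pp. 964–981.

[12] R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya, *Uniform boundedness of a preconditioned normal matrix used in interior-point methods*, SIAM Journal on Optimization, 15 (2004), pp. 96–100.

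[13] R. D. C. Monteiro and T. Tsuchiya, *A new iteration-complexity bound for the MTY predictor-corrector algorithm*, SIAM Journal on Optimization, 15 (2005), pp. 319–347.

[14] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Computational Optimization and Applications, 3 (1994), pp. 131–155.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] F. A. Potra and J. Stoer, *On a class of superlinearly convergent polynomial time interior point methods for sufficient LCP*, SIAM Journal on Optimization, 20 (2009), pp. 1333–1363.

[17] R. T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, 1969, pp. 104–127.

[18] J. Stoer, M. Wechs, and S. Mizuno, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Mathematics of Operations Research, 23 (1998), pp. 832–862.

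[19] J. F. Sturm, *Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists*, Mathematics of Operations Research, 24 (1999), pp. 72–94.

[20] H. Väliaho, *$P_*$-matrices are just sufficient*, Linear Algebra and Its Applications, 239 (1996), pp. 103–108.

[21] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Mathematical Programming, 74 (1996), pp. 79–120.

[22] S. Wright and Y. Zhang, *A superquadratic infeasible-interior-point method for linear complementarity problems*, Preprint MCS-P418-0294, Argonne National Laboratory, February 1994.

[23] Y. Ye, *On the finite convergence of interior-point algorithms for linear programming*, Mathematical Programming, 57 (1992), pp. 325–335.
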